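# Fixed-coefficient proximal methods that converge in every essentially cyclic order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider methods for minimizing a sum of $K$ convex functions that store $N$ vectors, evaluate one proximal mapping per iteration, and otherwise form linear combinations with fixed scalar coefficients. We require the stored vectors and the outputs to converge from every starting point under every essentially cyclic order. If the objective has an additional term $\frac12\|x\|^2$, the least possible $N$ is $K$. For $K\ge3$, every method attaining this value is, after a linear change of variables, a dual coordinate method. Without the additional term, the least possible $N$ is exactly $K(K-1)$, and every iteration must overwrite at least $K-1$ vectors. These statements concern convergence on linear-quadratic problems, but our method with $K(K-1)$ vectors converges on all convex problems that have a Kuhn–Tucker point.

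*Key words:* Dual block coordinate ascent, essentially cyclic order, operator splitting, minimal lifting, method of multipliers.

## 1. Introduction

Tseng [20] showed that the decomposition methods of Han [11, 12] and the method of multipliers are instances of dual block coordinate ascent (DBCA). For convex sets, Han's method is that of Dykstra [9]; see also [10]. One benefit of Tseng's analysis is that the blocks may be visited in any essentially cyclic order, with no parameter to adjust. The analysis does need one strictly convex term.

Douglas–Rachford splitting and related multiplier methods need no such term, and they have versions that visit one block at a time. The theory of these versions, however, relies on devices such as random orders [3, 7, 13], diminishing stepsizes [5], or stepsizes computed from inner products [6]. Is coordinate ascent the only way to obtain Tseng's freedom of order so cheaply? Can that freedom be had without the strictly convex term? We answer both questions for methods that use one proximal evaluation per step and have fixed scalar coefficients. We call such a method *order-robust* if its stored vectors and outputs converge on solvable linear-quadratic problems under every essentially cyclic order.

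The first result is a converse to Tseng's observation. For Han's problem with $K$ functions, an order-robust method stores at least $K$ vectors. If it stores exactly $K$ and $K\ge3$, then in suitable variables each step changes only the multiplier of the visited function (Theorem 4.1). If, in addition, repeating a step has no effect, the method is the DBCA iteration with the quadratic term redistributed among the functions. A redistribution of this kind is proposed in [20, Section 4].

The second and principal result gives the exact cost of removing the quadratic term. An order-robust method must then store $K(K-1)$ vectors and overwrite $K-1$ of them at each step, and both bounds are attained (Theorems 3.1 and 3.2). It must also wait for its slowest block: its multipliers drift at a speed bounded by a constant times the number of visits to the least visited block. A version of this speed limit holds even when a finite automaton selects the coefficients (Proposition 6.1). Stepsizes that diminish, depend on the iterates, or are tuned to a known bound on the time between visits are outside our scope.

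The closest earlier work is that of Ryu [19] and of Malitsky and Tam [17], whose model we adapt. They showed that when each of $K$ monotone operators is visited once per sweep in a fixed order, $K-1$ vectors carried between sweeps are necessary and sufficient. Their lower bounds come from the fixed-point equations. Ours must also use stability, since there are methods with $K$ vectors that have the correct fixed points and converge under random orders. Counterexamples are known for individual algorithms, notably the three-block alternating direction method [4, 22]. We know of no earlier lower bound covering all fixed-coefficient methods under essentially cyclic orders.

Section 2 defines the class of methods. Section 3 presents the optimal method and states the lower bound, which is proved in Section 6. Sections 4 and 5 treat Han's method and multiplier methods.

We write $\rho(\cdot)$ for the spectral radius, $e_k$ for the unit vectors, $\mathbf 1$ for the vector of ones, $a^*$ for the conjugate transpose of $a$, and $\mathcal Y=\{y\in\mathbb R^K:\sum_k y_k=0\}$. The minimizer of $\gamma h(x)+\frac12\|x-u\|^2$ is $\operatorname{prox}_{\gamma h}(u)$.

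A *word* $w=k_1\cdots k_L$ in the letters $1,\dots,K$ is *complete* if every letter occurs. The number of occurrences of $j$ is $n_j(w)$, and $w_0=12\cdots K$. Given linear or affine maps $M_1,\dots,M_K$ and a probability vector $\pi$, we put
$$M_w=M_{k_L}\circ\cdots\circ M_{k_1},\qquad M_\pi=\sum_k\pi_kM_k .$$
A property holds for *generic* $\pi$ if it holds for all positive probability vectors outside the zero set of a polynomial that does not vanish identically on the simplex.

## 2. Problem description

Fix $K\ge2$ and $\mu\in\{0,1\}$, and consider
$$\text{minimize}\quad \tfrac{\mu}{2}\|x\|^2+h_1(x)+\cdots+h_K(x), \tag{2.1}$$
where the $h_k$ are proper closed convex functions on $\mathbb R^m$. The case $\mu=1$ is Han's problem, up to an affine change of variables. A *Kuhn–Tucker point* is a tuple $(x,y_1,\dots,y_K)$ with $y_k\in\partial h_k(x)$ and $\mu x+\sum_k y_k=0$. The problem is *linear-quadratic* if each $h_k$ is a convex polynomial of degree at most two plus the indicator function of an affine set.

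A *method with $N$ registers* consists of matrices $A_k\in\mathbb R^{N\times N}$, vectors $b_k,c_k\in\mathbb R^N$ and scalars $\gamma_k>0$, all independent of $m$ and of the functions. Its *state* $z$ is a list of $N$ vectors in $\mathbb R^m$, on which the coefficients act by forming linear combinations. *Step $k$* is
$$x=\operatorname{prox}_{\gamma_kh_k}(c_k^{\rm T}z),\qquad z\leftarrow A_kz+b_kx. \tag{2.2}$$
We call $x$ the *output* of the step and $(c_k^{\rm T}z-x)/\gamma_k\in\partial h_k(x)$ its *subgradient*. The *rank* of step $k$ is the rank of $[A_k-I,\ b_k]$. It is at most the number of registers that the step overwrites.

As in [20], an order of steps is *essentially cyclic* if, for some $T$, any $T$ consecutive steps include every index. A method *converges* on a problem under an order if, from every initial state, the states converge and the outputs converge to an optimal solution. It is *order-robust* if it converges under every essentially cyclic order on every linear-quadratic problem with a Kuhn–Tucker point.

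Our lower bounds use only two consequences of order-robustness.

**Assumption A.** For every complete word $w$:

(a) The method converges under the periodic order $www\cdots$ on every linear-quadratic problem with $m=1$ that has a Kuhn–Tucker point.

(b) If the $h_k$ are indicator functions of subspaces of $\mathbb R^4$, so that step $k$ is a linear map $M_k$, then $\rho(M_w)\le1$.

We use three test problems. The *linear problem* has $m=1$ and $h_k(x)=g_kx$. The *pinned problem* has $m=1$ and $h_k$ the indicator function of a point $a_k$. Neither needs to be solvable. With $F_k=A_k+b_kc_k^{\rm T}$, their steps are respectively
$$z\mapsto F_kz-\gamma_kg_kb_k,\qquad z\mapsto A_kz+a_kb_k. \tag{2.3}$$
In the *tilted problem* we identify $\mathbb R^4$ with $\mathbb C^2$, take $a\in\mathbb C^K$ and $\epsilon>0$, and let $h_k$ be the indicator function of the complex line spanned by $(1,\epsilon a_k)$. The output at $(u',u'')$ is
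$$x'=\frac{u'+\epsilon\bar a_ku''}{1+\epsilon^2|a_k|^2},\qquad x''=\epsilon a_kx'. \tag{2.4}$$
Also, when $m=1$, a single step with output $a_k$ and subgradient $y_k$ is unchanged if $h_k$ is replaced by
$$x\mapsto\tfrac12(x-a_k)^2+y_kx. \tag{2.5}$$

Let $Z_0=\{z\in\mathbb R^N: A_kz=z,\ c_k^{\rm T}z=0\text{ for all }k\}$. Passing to $\mathbb R^N/Z_0$ preserves the outputs, the subgradients and Assumption A, and does not increase $N$ or the ranks. After finitely many repetitions we reach a *reduced* method, for which $Z_0=\{0\}$.

**Lemma 2.1.** *Let a reduced method satisfy Assumption A, and let $\mathcal K=\{(x,y)\in\mathbb R\times\mathbb R^K:\mu x+\sum_ky_k=0\}$. There is an injective linear map $S:\mathcal K\to\mathbb R^N$, with $c_k^{\rm T}S(x,y)=x+\gamma_ky_k$, such that*
$$A_kz+a_kb_k=z\quad\text{for all }k \tag{2.6}$$
*holds if and only if $z=S(x,y)$ and $a=x\mathbf 1$ for some $(x,y)\in\mathcal K$.*

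**Proof.** Suppose (2.6) holds, and put $y_k=(c_k^{\rm T}z-a_k)/\gamma_k$. On the functions (2.5), the state $z$ is stationary and the outputs are the $a_k$. Assumption A(a) gives $a=x\mathbf 1$ with $(x,y)\in\mathcal K$.

Conversely, given $(x,y)\in\mathcal K$, run the method on (2.5) with $a=x\mathbf 1$. The limiting state satisfies (2.6) and has subgradients $y_k$. Hence the linear map $(z,a)\mapsto(x,y)$ from the solutions of (2.6) to $\mathcal K$ is onto. It is injective because $Z_0=\{0\}$, and its inverse defines $S$.

If $S(x,y)=0$, then $xb_k=0$ for all $k$. Some $b_k$ is nonzero, since otherwise the outputs of step 1 would not depend on $h_2$. Thus $x=0$, and then $y=0$. □

We need two facts about matrices. The first adapts a standard trace argument for irreducible semigroups [18]. Note beforehand that, for any matrices $M_k$ and generic $\pi$,
$$1\text{ is not an eigenvalue of }\sum_{k\ne l}\pi_kM_k\text{ for any }l. \tag{2.7}$$
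Indeed, $\det(I-\sum_{k\ne l}\pi_kM_k)$ equals 1 at $\pi=e_l$.

**Lemma 2.2.** *Let $M_1,\dots,M_K$ be complex matrices with $\rho(M_w)\le1$ for every complete word $w$.*

(a) *If $t_1,\dots,t_K\ge0$, each eigenvalue of $\sum_kt_kM_k$ either has modulus at most $\sum_kt_k$ or is an eigenvalue of $\sum_{k\ne l}t_kM_k$ for some $l$.*

(b) *If $\rho(M_{w_0})<1$, then $I-M_\pi$ is invertible for generic $\pi$.*

**Proof.** Put the matrices simultaneously in block triangular form with irreducible diagonal blocks, and consider one such block, of size $n$. If some $M_l$ vanishes on it, its eigenvalues are of the second kind in (a), and (2.7) gives (b) for this block.

Otherwise, restrict all matrices to the block. By Burnside's theorem their products span the full matrix algebra. The products along complete words span a two-sided ideal. This ideal is nonzero, because for nonzero matrices $X,Y$ there is always a $B$ with $XBY\ne0$. It is therefore the whole algebra. Since $|\operatorname{tr}(M_wM_u)|\le n$ for all complete $w$ and all words $u$, there is a $C$ with $\|M_u\|\le C$ for all $u$. Thus $\|(\sum_k t_kM_k)^L\|\le C(\sum_k t_k)^L$, which proves (a).

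For (b), choose a power $v$ of $w_0$ with $C^2\|M_v\|\le\frac12$. The matrix $M_\pi^L$ is the expected product along a random word of length $L$. For positive $\pi$, that word contains $v$ as a consecutive subword with probability tending to 1. Hence $\limsup_L\|M_\pi^L\|\le\frac12$ on this block. □

The second fact is standard perturbation theory [14].

**Lemma 2.3.** *Let $M(\epsilon)\to M(0)$ and $J(\epsilon)\to J(0)$ as $\epsilon\downarrow0$. Suppose that $1$ is a semisimple eigenvalue of $M(0)$, that $J(0)$ is an isomorphism onto its eigenspace, and that*
$$M(\epsilon)J(\epsilon)=J(\epsilon)(I+\epsilon G)+o(\epsilon).$$
*Then for each eigenvalue $\lambda$ of $G$, the matrix $M(\epsilon)$ has an eigenvalue $1+\epsilon\lambda+o(\epsilon)$. If the other eigenvalues of $M(0)$ have modulus below $1$, then for each $t>0$ the matrices $M(\epsilon)^{\lceil t/\epsilon\rceil}$ converge to a matrix $B$ with $BJ(0)=J(0)e^{tG}$.*

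**Proof.** Let $E(\epsilon)$ be the spectral projector for the eigenvalues near 1. Then $\tilde J=E(\epsilon)J(\epsilon)$ tends to $J(0)$, so for small $\epsilon$ it maps onto the range of $E(\epsilon)$ and has a uniformly bounded left inverse. Consequently $M(\epsilon)\tilde J=\tilde J(I+\epsilon G+o(\epsilon))$, which gives the eigenvalues. Under the additional hypothesis, $M(\epsilon)^L(I-E(\epsilon))\to0$ as $L\to\infty$, uniformly for small $\epsilon$. The second assertion follows. □

## 3. Algorithm description

Let $\mu=0$. We first show that an order-robust method exists. Define maps $R_1,\dots,R_K$ on lists $v=(v_1,\dots,v_{K-1})$ of vectors in $\mathbb R^m$ as follows.

- For $k<K$, the map $R_k$ replaces $v_k$ by $2\operatorname{prox}_{h_k}(v_k)-v_k$.
- The map $R_K$ replaces every $v_i$ by $2\operatorname{prox}_{h_K/(K-1)}(\bar v)-v_i$, where $\bar v$ is the mean of the $v_i$.

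These are the reflected proximal mappings of $h_k(v_k)$ and of $h_K(v_1)$ restricted to $v_1=\cdots=v_{K-1}$, so they are nonexpansive. Their composition is the Peaceman–Rachford map [16] for the reduced product space of [2].

**Relay algorithm.** Store $K$ lists $Z_1,\dots,Z_K$, and interpret $Z_{K+1}$ as $Z_1$. Step $k$ is
$$Z_{k+1}\leftarrow\tfrac12Z_{k+1}+\tfrac12R_k(Z_k).$$

This is a method of the form (2.2) with $K(K-1)$ registers, and each step overwrites $K-1$ of them. The proof below is a maximum-norm argument of the type used in [21].

**Theorem 3.1.** *The relay algorithm converges under every essentially cyclic order on every problem* (2.1) *with $\mu=0$ that has a Kuhn–Tucker point.*

**Proof.** Consider a state fixed by all steps, with outputs $x_k$ and subgradients $y_k$. Then $Z_1=(x_i+y_i)_{i<K}$ and $Z_K=(x_i-y_i)_{i<K}$. The equation $Z_1=R_K(Z_K)$ gives $x_i=x_K$ for all $i$, and then $y_K=-\sum_{i<K}y_i$. So a fixed state yields a Kuhn–Tucker point. Reversing the calculation shows that a fixed state $Z^*$ exists.

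The quantity $D(Z)=\max_k\|Z_k-Z_k^*\|$ never increases. Let $d$ be its limit. Choose a subsequence of iterations along which the state converges, to $\bar Z$ say, and the next $KT$ indices are always the same. By continuity, $D$ remains equal to $d$ when these steps are applied to $\bar Z$.

Suppose $\bar Z$ is not fixed by all steps. One of the first $T$ steps then replaces some $Z_l$ by the midpoint of two distinct points within distance $d$ of $Z_l^*$. This makes $\|Z_l-Z_l^*\|<d$. Such a strict inequality persists, and it passes to $Z_{l+1}$ at the next step $l$. After $(K-1)T$ further steps we have $D<d$, a contradiction.

Thus $\bar Z$ is fixed, and taking $Z^*=\bar Z$ shows that the whole sequence converges. The outputs converge by continuity. □

The relay algorithm gives each block its own copy of the entire state of a sequential method. Our main result shows that no saving is possible.

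**Theorem 3.2.** *Let $\mu=0$ and let a method satisfy Assumption A.*

(a) *The method has $N\ge K(K-1)$ registers, and each step has rank at least $K-1$.*

(b) *There is a symmetric positive semidefinite matrix $\Lambda$, with null space spanned by $\mathbf 1$, and for each complete word $w$ a number $\tau(w)$, such that the following hold under the order $www\cdots$. On the linear problem, the change in the outputs over one period tends to $-\tau(w)\sum_kg_k$. On the pinned problem, the change in the subgradients of block $k$ over one period tends to $-\tau(w)(\Lambda a)_k$. Moreover,*
$$|\tau(w)|\le\frac{2n_j(w)}{\sqrt{\Lambda_{jj}}},\qquad j=1,\dots,K. \tag{3.1}$$

To interpret (b), take $h_k(x)=R|x-a_k|$ with $R$ large. The method behaves as on the pinned problem until some subgradient reaches $\pm R$, and until then every block returns its own $a_k$. Under $w=(12)^n3\cdots K$, the drift toward this threshold per period is bounded independently of $n$. In Han's method, by contrast, the first multiplier moves by about $n(a_2-a_1)$ per period.

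## 4. Relation with Han's method

Let $\mu=1$. Choose $\alpha>0$ and $\nu\in\mathbb R^K$ with $\alpha+\sum_k\nu_k=1$, and put $f_k=h_k+\frac{\nu_k}2\|\cdot\|^2$. Then (2.1) is equivalent to
$$\text{minimize }\ \tfrac\alpha2\|x_0\|^2+\sum_kf_k(x_k)\quad\text{subject to }\ x_0=x_k,\quad k=1,\dots,K. \tag{4.1}$$
By a *dual coordinate method* we mean a method whose state is the list of multipliers $p_1,\dots,p_K$ for (4.1) and whose step $k$ is
$$\begin{aligned}
x_0&=-\tfrac1\alpha\textstyle\sum_lp_l,\\
x_k&=\arg\min_x\ f_k(x)-\langle p_k,x\rangle+\tfrac{\kappa_k}2\|x-x_0\|^2,\\
p_k&\leftarrow p_k+\beta_k(x_0-x_k),
\end{aligned}\tag{4.2}$$
where $\beta_k>0$ and $\kappa_k+\nu_k>0$. For $\beta_k=\kappa_k=\alpha$ this is the DBCA iteration, in the form of subproblem (3.3) of [20]. If also $\nu=0$, it is Han's method.

For $\nu\ge0$ the DBCA iteration is order-robust. To see this, take a linear-quadratic problem with a Kuhn–Tucker point. Once every block has been visited, the iteration is exact block maximization of a concave quadratic on a product of affine sets. Modulo the null space of the Hessian, the steps act on the error as orthogonal projections in the energy inner product, with no common nonzero fixed vector. Any $T$ consecutive steps therefore reduce the dual gap by a fixed factor. Each step gains at least $\|\Delta p_k\|^2/(2\alpha)$, so the multipliers converge to a dual solution and the outputs to the primal solution.

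**Theorem 4.1.** *Let $\mu=1$ and let a method satisfy Assumption A. Then $N\ge K$. If $N=K\ge3$, an invertible linear change of the registers puts the method in the form* (4.2). *If, in addition, immediately repeating a step never changes the state, then $\beta_k=\kappa_k=\alpha$ for all $k$.*

The theorem determines the form of the method. It does not assert that $\nu\ge0$, or that every choice of parameters in (4.2) converges.

**Proof.** Since $\dim\mathcal K=K$, Lemma 2.1 applied to the reduced method gives $N\ge K$. Let $N=K\ge3$. The method is then already reduced, and $S$ identifies its state with $y\in\mathbb R^K$. Write $x(y)=-\sum_ly_l$. By Lemma 2.1, step $k$ has the form
$$x_k=\operatorname{prox}_{\gamma_kh_k}(x(y)+\gamma_ky_k),\qquad y\leftarrow y+(x(y)-x_k)d_k \tag{4.3}$$
for some $d_k\in\mathbb R^K$. Starting from zero, the state stays in the span of the $d_k$, and on the functions (2.5) it can be made to converge to any $y$. Hence the $d_k$ form a basis.

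Put $\theta_k=\mathbf 1^{\rm T}d_k$. On the pinned problem with $a=0$, step $k$ multiplies $x(y)$ by $1-\theta_k$, and $x(y)$ must tend to zero. So some $\theta_k$ is positive.

For $a\in\mathbb R^K$ and a probability vector $\pi$ with $\bar\theta=\sum_k\pi_k\theta_k\ne0$, define
$$\hat a=\frac1{\bar\theta}\sum_k\pi_k\theta_ka_k,\qquad v=\sum_k\pi_k(a_k-\hat a)d_k\in\mathcal Y .$$
We claim that
$$\langle a,v\rangle\ge0. \tag{4.4}$$
By continuity we may take $\pi$ generic. Let $M_k(\epsilon)$ be the steps for the tilted problem, so that $M_\pi(0)=F_\pi\oplus A_\pi$. The matrix $I-F_\pi=\sum_k\pi_k\gamma_kd_ke_k^{\rm T}$ is invertible. The matrix $A_\pi$ fixes $\mathcal Y$ and multiplies $x(y)$ by $1-\bar\theta$. Thus 1 is a semisimple eigenvalue of $M_\pi(0)$, with eigenspace $\{0\}\times\mathcal Y$.

For $\eta\in\mathcal Y$, put $s=\langle a,\eta\rangle$ and
$$J(\epsilon)\eta=\big(-\epsilon(a_k\eta_k)_k,\ \ \eta-\epsilon^2s\hat a\,e_1\big).$$
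At this state $x(y)=(\epsilon s,\epsilon^2s\hat a)$, while (2.4) gives $x_k=(\epsilon s,\epsilon^2sa_k)+O(\epsilon^3)$. By (4.3),
$$M_\pi(\epsilon)J(\epsilon)=J(\epsilon)(I-\epsilon^2va^{\rm T})+O(\epsilon^3).$$
If $\langle a,v\rangle<0$, Lemma 2.3 with parameter $\epsilon^2$ gives eigenvalues of $M_\pi(\epsilon)$ that have modulus above 1 and tend to 1. This contradicts Assumption A(b), Lemma 2.2(a) and (2.7), and so proves (4.4).

Now let $\theta_i>0$ and $j\ne i$, and take $\pi$ supported on $\{i,j\}$. Then (4.4) reads
$$\frac{\pi_i\pi_j}{\pi_i\theta_i+\pi_j\theta_j}\,(a_i-a_j)\,\langle a,\theta_jd_i-\theta_id_j\rangle\ge0\qquad\text{for all }a.$$
Two nonzero linear forms whose product never changes sign are proportional. Hence
$$\theta_jd_i-\theta_id_j=\lambda_{ij}(e_i-e_j). \tag{4.5}$$
Taking $\pi_j$ small shows that $\lambda_{ij}>0$. Taking $\pi_i$ small then shows that $\theta_j\ge0$.

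Suppose $\theta_j=0$. By (4.5), $d_j$ is a nonzero multiple of $e_i-e_j$ for every $i$ with $\theta_i>0$, so there is only one such $i$. Let $h_j$ be the indicator function of $\{0\}\subset\mathbb R$, and let the other functions vanish. Let $B$ be the product of the $F_k$, $k\ne j$, with $F_i$ applied first. By Assumption A(a), the traces of
$$BA_j^n=B(I-nd_j\mathbf 1^{\rm T})$$
are bounded in $n$, so $\mathbf 1^{\rm T}Bd_j=0$. But $\mathbf 1^{\rm T}F_k=\mathbf 1^{\rm T}$ for $k\ne i$, and therefore $\mathbf 1^{\rm T}Bd_j=-\gamma_i\theta_i(d_j)_i\ne0$. This contradiction shows that all $\theta_k$ are positive.

Equation (4.5) now gives $d_i/\theta_i-d_j/\theta_j=\alpha_{ij}(e_i-e_j)$ with $\alpha_{ij}>0$. Summing around triples of indices shows that all $\alpha_{ij}$ have a common value $\alpha$. Thus
$$d_k=\theta_k(\alpha e_k+\nu)$$
for a vector $\nu$ independent of $k$, and $\alpha+\sum_k\nu_k=1$. Put $p=y+x(y)\nu$. Then $\sum_lp_l=-\alpha x(y)$, so the change of variables is invertible. It turns (4.3) into (4.2), with $\beta_k=\alpha\theta_k$ and $\kappa_k=1/\gamma_k-\nu_k$.

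Finally, suppose that repeating a step has no effect. On the pinned problem this forces $\theta_k=1$. When $h_k=0$, step $k$ then multiplies $y_k$ by $1-\gamma_k(\alpha+\nu_k)$, which must vanish. Hence $\beta_k=\kappa_k=\alpha$. □

## 5. Relation with multiplier methods

For $\mu=0$, the familiar methods that visit one block at a time use too few registers. Block-activated Douglas–Rachford splitting [7, 13] uses $K$, Point-SAGA [8] uses $K+1$, and the stochastic primal-dual method of [3] uses $K+2$. When $K\ge3$, the following applies to each of them, for every constant choice of parameters.

**Corollary 5.1.** *Let $\mu=0$. Suppose a method has $N<K(K-1)$ or has a step of rank below $K-1$. Then, under some periodic essentially cyclic order, at least one of the following occurs.*

(i) *It fails to converge on a one-dimensional linear-quadratic problem with a Kuhn–Tucker point.*

(ii) *Its outputs are unbounded, for almost every initial state, on a problem in which each $h_k$ is a positive definite quadratic form on $\mathbb R^4$.*

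**Proof.** If Assumption A(a) holds, Theorem 3.2 gives subspaces and a complete word with $\rho(M_w)>1$. This inequality persists when the projections are replaced by nearby symmetric matrices with spectra in $(0,1)$. Such matrices are the proximal mappings of positive definite quadratic forms. The state then grows exponentially from almost every starting point. The powers of $A_w$ are bounded by Assumption A(a), so bounded outputs would permit only linear growth. □

Extra linear steps that call none of the $h_k$ do not help. Appending them to step 1 gives a method of the form (2.2), and hence the bound on $N$. This covers the multi-block alternating direction method for the dual of (2.1), which combines Han's steps with a multiplier update.

For Douglas–Rachford splitting the cyclic order already fails. With $\bar z$ the mean of $z_1,\dots,z_K$ and $0<\lambda\le1$, step $k$ is
$$z_k\leftarrow z_k+\lambda\big(\operatorname{prox}_{\gamma h_k}(2\bar z-z_k)-\bar z\big).$$
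Here $S(x,y)=x\mathbf 1-\gamma y$. The matrix $F_{w_0}$ is positive and stochastic, and $A_{w_0}$ multiplies $\bar z$ by $(1-\lambda/K)^K$. In the terminology of Section 6, $w_0$ is therefore regular and $\tau(w_0)>0$. For $a_k=\omega^k$ with $\omega$ a primitive $K$th root of unity, solving the pinned recursion for $\bar z$ gives
$$P(w_0)a=\frac\lambda\gamma\cdot\frac{\omega-1}{\omega-1+\lambda/K}\;a .$$
The factor is not real when $K\ge3$. Formula (6.5) below, whose derivation uses only $S$ and regularity, then gives an eigenvalue outside the unit disc.

## 6. Proof of the lower bound

Let $\mu=0$, and let the method be reduced and satisfy Assumption A. On nearly parallel lines the method performs a slow primal-dual rotation, as is well known for Douglas–Rachford splitting [1]. Switching between rotations with different invariant ellipses is a classical source of instability [15], so all orders must produce the same ellipses. We then bound the speed of rotation by the frequency of each block. This forces a determinant of degree $N$ to have $K(K-1)$ linear factors.

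Consider affine maps $\Phi_k(z)=M_kz+f_k$ whose linear parts fix a subspace $U$ pointwise. Let $\sigma$ be a complete word or a probability vector. Call $\sigma$ *regular* if the map induced by $M_\sigma$ modulo $U$ does not have the eigenvalue 1. There is then a unique $\delta(\sigma)\in U$, the *drift*, for which
$$\Phi_\sigma(z)=z+\delta(\sigma) \tag{6.1}$$
has a solution. Also, 1 is a semisimple eigenvalue of $M_\sigma$, with eigenspace $U$.

We apply this to the two systems (2.3). By Lemma 2.1, the common fixed space of the $F_k$ is $S(\mathbb R,0)$, and that of the $A_k$ is $S(0,\mathcal Y)$. By Assumption A(a), modulo these spaces $F_w$ and $A_w$ have spectral radius below 1 for every complete $w$. Thus complete words are regular for both systems, and by Lemma 2.2(b) so is generic $\pi$.

The drifts are linear in the data, and vanish when $\sum_kg_k=0$ and when $a\in\mathbb R\mathbf 1$, respectively. They can therefore be written as
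$$S\Big(-\tau(\sigma)\sum_kg_k,\ 0\Big)\qquad\text{and}\qquad S\big(0,\,-P(\sigma)a\big), \tag{6.2}$$
where the matrix $P(\sigma)$ maps into $\mathcal Y$ and $P(\sigma)\mathbf 1=0$.

**Lemma 6.1.** *We have $\tau(w_0)\ne0$ and $\ker P(w_0)=\mathbb R\mathbf 1$. Also, $\tau(\pi)\ne0$ for generic $\pi$.*

**Proof.** Zero drift under $w_0$ gives a periodic trajectory on which each function is called at only one point. It is also a trajectory for suitable functions (2.5), so it is constant by Assumption A(a). Lemma 2.1 then gives $\sum_kg_k=0$ or $a\in\mathbb R\mathbf 1$, respectively.

Next let $M_k$ be the steps for $h_1(x)=\frac12x^2$ and $h_2=\cdots=h_K=0$. Their only common fixed point is zero. By Assumption A(a) and Lemma 2.2(b), $I-M_\pi$ is invertible for generic $\pi$.

Suppose $\tau(\pi)=0$ for such a $\pi$. The averaged step for the linear problem with $g=e_1$ then has a fixed point $z$. Replace $h_1$ by the function (2.5) that has the same output and subgradient at $z$. The new averaged step still fixes $z$. It has linear part $M_\pi$, so it has no other fixed point. But it also fixes the state representing the new problem's Kuhn–Tucker point, where the first subgradient is 0 rather than 1. This is a contradiction. □

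By (2.4), the steps for the tilted problem are
$$M_k(\epsilon)=\begin{pmatrix}F_k&\epsilon\bar a_kb_kc_k^{\rm T}\\ \epsilon a_kb_kc_k^{\rm T}&A_k\end{pmatrix}+O(|\epsilon|^2). \tag{6.3}$$
We extend $S$, $\mathcal Y$ and the drifts to complex scalars by linearity.

**Lemma 6.2.** *Let $M_k(\epsilon)$ be any matrices satisfying* (6.3)*, with $\epsilon$ real or complex, and let $\sigma$ be regular. There are linear maps $J(\epsilon)$ on $\mathbb C\times\mathcal Y$, affine in $\epsilon$, with $J(0)(\xi,y)=(S(\xi,0),S(0,y))$ and*
$$M_\sigma(\epsilon)J(\epsilon)=J(\epsilon)(I+\epsilon G_\sigma)+O(|\epsilon|^2),\qquad G_\sigma(\xi,y)=\big(\tau(\sigma)a^*y,\ -\xi P(\sigma)a\big). \tag{6.4}$$
*In particular, as $\epsilon\to0$ along a ray, $M_\sigma(\epsilon)$ has eigenvalues*
$$1\pm\epsilon\sqrt{-\tau(\sigma)\,a^*P(\sigma)a}+o(|\epsilon|). \tag{6.5}$$

**Proof.** Fix $(\xi,y)$. Let $\Phi_k$ act on pairs by the two maps (2.3), with slopes $g_k=-\bar a_ky_k$ and pinned points $a_k\xi$. By (6.3) and Lemma 2.1,
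$$M_k(\epsilon)\big(J(0)(\xi,y)+\epsilon\zeta\big)=J(0)(\xi,y)+\epsilon\Phi_k(\zeta)+O(|\epsilon|^2).$$
Composing or averaging gives the same formula with $\sigma$ in place of $k$. Choose a solution $\zeta$ of (6.1) depending linearly on $(\xi,y)$, and put $J(\epsilon)(\xi,y)=J(0)(\xi,y)+\epsilon\zeta$. Now (6.2) gives (6.4). The characteristic polynomial of $G_\sigma$ is $\lambda^{K-2}(\lambda^2+\tau(\sigma)a^*P(\sigma)a)$, so Lemma 2.3 gives (6.5). □

**Lemma 6.3.** *The matrix $\Lambda=P(w_0)/\tau(w_0)$ is symmetric positive semidefinite, and $P(w)=\tau(w)\Lambda$ for every complete word $w$.*

**Proof.** Assumption A(b) and (6.5) show that $\tau(w_0)a^*P(w_0)a$ is real and nonnegative for every complex $a$. This proves the first assertion.

Fix $a\notin\mathbb C\mathbf 1$. By Lemma 6.1, $q=a^*\Lambda a$ is positive. For $s,t>0$, the product $M_w(\epsilon)^{\lceil s/\epsilon\rceil}M_{w_0}(\epsilon)^{\lceil t/\epsilon\rceil}$ is the matrix of a complete word. Assumption A(b) and Lemma 2.3 give
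$$\rho\big(e^{sG_w}e^{tG_{w_0}}\big)\le1 .$$
Under the surjection $(\xi,y)\mapsto(\xi,a^*y/\sqrt q)$, the map $G_w$ induces
$$H_w=\begin{pmatrix}0&\alpha\\-\beta&0\end{pmatrix},\qquad \alpha=\tau(w)\sqrt q,\quad \beta=\frac{a^*P(w)a}{\sqrt q}.$$
For $w_0$ these two numbers are equal, real and nonzero, so $e^{tH_{w_0}}$ runs through all plane rotations.

Put $B=e^{sH_w}$. Its product with any rotation has determinant 1 and spectral radius at most 1, and hence has trace in $[-2,2]$. It follows that $\operatorname{tr}B$ and $B_{12}-B_{21}$ are real and that the sum of their squares is at most 4. Now
$$\operatorname{tr}B=2-s^2\alpha\beta+O(s^4),\qquad B_{12}-B_{21}=s(\alpha+\beta)+O(s^3).$$
Therefore $\beta$ is real and $s^2(\alpha-\beta)^2+O(s^4)\le0$, so $\alpha=\beta$. Thus $a^*(P(w)-\tau(w)\Lambda)a=0$ for all complex $a$, which proves the second assertion. □

**Lemma 6.4.** *We have $P(\pi)=\tau(\pi)\Lambda$ for every regular $\pi$.*

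**Proof.** Fix a real $a$, and run the two systems (2.3) side by side with $g=e_1$. Pass to the quotient by the line spanned by $(S(1,0),S(0,\Lambda a))$. Denote the resulting affine maps by $\Phi_k$, their linear parts by $M_k$, and the image of the common fixed space by $U$. By Lemma 6.3, every complete word now has zero drift. We must show that $\Phi_\pi$ has a fixed point.

Move the origin to a fixed point of $\Phi_{w_0}$, so that $\Phi_{w_0}=M_{w_0}$. Let $E=\lim_nM_{w_0}^n$, a projector onto $U$. For any word $u$ and $n\ge1$, the map $M_{w_0}^n\circ\Phi_u$ has a fixed point $r_n$. Subtracting an element of $U$, we may assume that $Er_n=0$. Then
$$E\Phi_u(r_n)=0,\qquad r_n=(M_{w_0}^n-E)\Phi_u(r_n).$$
The second equation implies $r_n\to0$, and the first then gives $E\Phi_u(0)=0$.

Let $V$ be the affine hull of all the points $\Phi_u(0)$, including $0$. It is a subspace of $\ker E$, so $V\cap U=\{0\}$. It is invariant under every $\Phi_k$, and hence under $\Phi_\pi$ and $M_\pi$. By regularity, $I-M_\pi$ is injective on $V$. Therefore $\Phi_\pi$ has a fixed point in $V$. □

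The next proof uses Bernstein's growth estimate for trigonometric polynomials.

**Lemma 6.5.** *For every $j$, every complete word $w$ and generic $\pi$,*
$$|\tau(w)|\sqrt{\Lambda_{jj}}\le2n_j(w),\qquad|\tau(\pi)|\sqrt{\Lambda_{jj}}\le2\pi_j .$$

**Proof.** Let $h_j$ be the indicator function of the line spanned by $(\cos\theta,\sin\theta)$, and let the other $h_k$ be that of the line spanned by $(1,0)$. The step $M_j(\theta)$ is a trigonometric polynomial of degree at most 2, and the other steps are constant. Extended to complex $\theta$, they satisfy (6.3) with $a=e_j$ and $\epsilon=\theta$.

The function $\phi(\theta)=\operatorname{tr}M_w(\theta)^L$ is a trigonometric polynomial of degree at most $d=2Ln_j(w)$. By Assumption A(b), $|\phi|\le2N$ on the real axis. Since $e^{id\theta}\phi(\theta)$ is a polynomial in $e^{i\theta}$, the maximum principle gives $|\phi(it)|\le2Ne^{dt}$ for $t>0$. Using $\rho(M)=\limsup_L|\operatorname{tr}M^L|^{1/L}$, we obtain
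$$\rho(M_w(it))\le e^{2n_j(w)t}. \tag{6.6}$$
By (6.5) and Lemmas 6.3 and 6.4, for regular $\sigma$ the matrix $M_\sigma(it)$ has an eigenvalue
$$1+t\,|\tau(\sigma)|\sqrt{\Lambda_{jj}}+o(t). \tag{6.7}$$
Comparing this with (6.6) proves the first inequality.

By (6.6), Lemma 2.2(a) applies to the matrices $e^{-2t}M_j(it)$ and $M_k(it)$, $k\ne j$. Use the weights $\pi_je^{2t}$ and $\pi_k$. For generic $\pi$ and small $t$, (2.7) at $\theta=0$ excludes the second alternative of that lemma for the eigenvalue (6.7). Its modulus is therefore at most $1+\pi_j(e^{2t}-1)$. Letting $t\downarrow0$ proves the second inequality. □

**Proof of Theorem 3.2.** Under a periodic order, the change in the state over one period tends to the drift. Part (b) thus follows from (6.2) and Lemmas 2.1, 6.1, 6.3 and 6.5.

For (a), choose a complement $W$ of $S(0,\mathcal Y)$ in $\mathbb R^N$, and define
$$L_k:W\times\mathcal Y\to W\oplus S(0,\mathcal Y),\qquad L_k(z,a)=(A_k-I)z+a_kb_k .$$
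Both spaces have dimension $N$. After identifying $\mathcal Y$ with $S(0,\mathcal Y)$, the polynomial
$$\Delta(\pi)=\det\Big(\sum_k\pi_kL_k\Big),\qquad\pi\in\mathbb R^K,$$
is homogeneous of degree $N$.

Let $Q(\pi)$ be the block of $\sum_k\pi_kL_k$ that maps $W$ to $W$. It is invertible for regular probability vectors $\pi$. By (6.1) and (6.2), its Schur complement is $-P(\pi)|_{\mathcal Y}$. Lemma 6.4 gives
$$\Delta(\pi)=\det Q(\pi)\;(-\tau(\pi))^{K-1}\det(\Lambda|_{\mathcal Y}).$$
By Lemma 6.1, $\Delta$ is not the zero polynomial. By Lemma 6.5 and continuity, $|\Delta(\pi)|\le C\pi_j^{K-1}$ on the simplex, for some constant $C$ and every $j$. By homogeneity, $\Delta(\pi)=O(\pi_j^{K-1})$ as $\pi_j\downarrow0$ with the other variables fixed and positive. Hence
$$(\pi_1\pi_2\cdots\pi_K)^{K-1}\ \text{ divides }\ \Delta .$$
Comparing total degrees gives $N\ge K(K-1)$. The degree of $\Delta$ in $\pi_j$ is at most the rank of $L_j$, which is at most the rank of step $j$. That rank is therefore at least $K-1$. □

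A method equipped with a counter could save registers by ignoring calls that come out of turn, so part (a) is specific to fixed coefficients. Part (b) is not.

Consider a strongly connected finite automaton that reads the order. Let each transition on the letter $k$ perform a step (2.2) for $h_k$, with coefficients of its own. Call a word *complete* if it leads from the initial state of the automaton back to that state and uses every transition.

**Proposition 6.1.** *Let $\mu=0$. Suppose that on every problem* (2.1) *with a Kuhn–Tucker point, for all initial registers and every essentially cyclic order, the registers of such a method converge, and its outputs and the subgradients of its blocks converge to a Kuhn–Tucker point. Then Theorem 3.2(b) holds for the complete words just defined.*

**Proof.** Reduce the method as in Section 2, using the coefficients of all transitions. Running a complete word periodically on the functions (2.5) gives, for each $(x,y)\in\mathcal K$, a state that every transition fixes, with output $x$ and subgradient $y_k$. This state is unique because the method is reduced. It defines a linear map $S$, which is injective as in Lemma 2.1.

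By hypothesis, the linear and pinned systems with zero data converge to points of $S(\mathbb R,0)$ and $S(0,\mathcal Y)$. So the drifts (6.2) are defined for complete words.

Take any complete word as $w_0$. Zero drift gives a periodic trajectory. For large $R$, this trajectory is unchanged if the linear functions are restricted to $[-R,R]$, or if the pinned functions are replaced by $R|x-a_k|$. The modified problems have Kuhn–Tucker points, so $\sum_kg_k=0$ or $a\in\mathbb R\mathbf 1$, respectively. This is the first assertion of Lemma 6.1.

The parts of Lemmas 6.2, 6.3 and 6.5 that concern words use only these facts, the bound $\rho(M_w)\le1$ on subspace problems, and the closure of the complete words under concatenation. They therefore apply unchanged. □
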